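# TWO-SIDED EIGENVALUE BOUNDS FOR THE MINIMAX RISK OF A CONSTRAINED POISSON VECTOR

Claude

*Autonomous unpublished manuscript*

Let $p$ independent Poisson counts have their mean in a bounded, relatively open set $T\subset[0,\infty)^p$, and let $\rho(T)$ be the minimax risk for the loss $\sum_i(\hat\tau_i-\tau_i)^2/\tau_i$. Johnstone and MacGibbon proved that $\rho(T)\ge p-\lambda(\Omega)$, where $\lambda(\Omega)$ is the principal Dirichlet eigenvalue of the polydisc transform $\Omega$ of $T$. They showed that this is sharp to second order when a fixed smooth $T$ is dilated. How accurate is it for a given $T$, or when $p$ is large? We prove the converse $\rho(T)\le p-\lambda(\Omega_r)$, where $\Omega_r$ is $\Omega$ enlarged by a polydisc of radius $r$. If $T$ or $\Omega$ is convex, $r=91$ serves in *every* dimension. For general $T$, $r=55\sqrt{\log 4p}$ serves. When $\Omega$ is convex, we bound the error of the eigenvalue approximation above and below with absolute constants, and show that its relative error vanishes if and only if a Lindeberg-type condition holds. For fixed $T$ we find the second order term without any smoothness assumption.

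*Key words and phrases.* Polydisc transform, minimax risk, principal eigenvalue, Fisher information, heat flow, dimension-free bound.

## 1. Introduction

The reduction in minimax risk caused by a constraint is a natural measure of what the constraint is worth. It can rarely be computed, and second order asymptotic theory replaces it by an eigenvalue. That theory keeps the number of parameters and the shape of the constraint fixed while the counts grow. An image or a spectrum, however, may have far more cells than counts per cell. Does the eigenvalue still measure the value of the constraint?

Let $X_i\sim\text{Poisson}(\tau_i)$, $i=1,\dots,p$, be independent. For $T\subset R_+^p=[0,\infty)^p$ put

$$R(\delta,\tau)=E_\tau\sum_i\frac{(\delta_i(X)-\tau_i)^2}{\tau_i},\qquad \rho(T)=\inf_\delta\ \sup_{\tau\in T\cap(0,\infty)^p}R(\delta,\tau).$$

Write points of $R^{2p}$ as $\omega=(\omega_1,\dots,\omega_p)$ with $\omega_i\in R^2$, and let $\tau(\omega)=(|\omega_1|^2,\dots,|\omega_p|^2)$. The *polydisc transform* of $T$ is $\Omega=\tau^{-1}(T)$. The main results of Johnstone and MacGibbon (1992), hereafter JM, are the bound

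$$\rho(T)\ge \frac{p^2}{p+\lambda(\Omega)}\ge p-\lambda(\Omega)\tag{1}$$

and, for a fixed bounded $T$ with sufficiently smooth boundary, the expansion

$$\rho(mT)=p-\lambda(\Omega)/m+o(m^{-1}),\qquad m\to\infty.\tag{2}$$

The second is proved in Johnstone and MacGibbon (1993).

We replace the limit (2) by an inequality. Let $\Omega_r$ consist of the points obtained from a point of $\Omega$ by moving each $\omega_i$ a distance at most $r$. For bounded, relatively open $T$ we show that

$$\lambda(\Omega_r)\le p-\rho(T)\le\lambda(\Omega),\tag{3}$$

with $r=91$ if $T$ or $\Omega$ is convex, and $r=55\sqrt{\log 4p}$ in general. There is no error term and no smoothness condition. The consequences are of three kinds.

1. *The remainder.* If $\Omega$ is convex, the eigenvalue splits into contributions $\lambda_i$ from the $p$ cells, and
$$\sum_i\frac{\lambda_i^2}{1+\lambda_i}\le\rho(T)-p+\lambda(\Omega)\le C\sum_i\min(\lambda_i,\lambda_i^{3/2})$$
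with an absolute constant $C$. Simplexes attain the left side asymptotically, and hyperrectangles attain the order of the right side.
2. *Growing dimension.* Along any sequence of sets with convex transforms, $p-\rho(T)\sim\lambda(\Omega)$ if and only if the $\lambda_i$ satisfy a Lindeberg-type condition.
3. *Irregular sets.* For every fixed bounded, relatively open $T$, (2) holds with $\lambda(\Omega)$ replaced by $\lim_{r\downarrow0}\lambda(\Omega_r)$. If $\Omega$ has Lipschitz boundary, (2) holds as stated with error $O(m^{-3/2})$.

Section 2 bounds the Poisson risk by a Gaussian one. Section 3 proves the left side of (3) by removing the Gaussian noise in stages, paying for each stage with a small enlargement of the parameter set. Section 4 treats the remainder, and Section 5 gives asymptotics and examples. Related work is discussed in Section 6, and some proofs are deferred to the Appendix.

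NOTATION. We set $d=2p$. The index $i$ runs over the $p$ planes, and $\nabla_i$ is the gradient in the $i$th plane. The index $j$ runs over the $d$ real coordinates $y_{(j)}$, with unit vectors $e_j$ and derivatives $\partial_j$. Let $P_i\subset R^d$ be the closed unit disc of the $i$th plane, $P=P_1+\dots+P_p$, and $A_r=A+rP$ for $A\subset R^d$. The vectors $Z,Z',Z''$ are independent and standard normal in $R^d$, and each is independent of any vector to which it is added. The first positive zero of the Bessel function $J_n$ is $\nu_n$.

DEFINITIONS. (i) Throughout, $T$ is nonempty, bounded and relatively open in $R_+^p$. It need not be connected. *Invariant* refers to the group $O(2)^p$ acting on the planes.

(ii) For certain $i$, JM require $\delta_i(x)=0$ when $x_i=0$. Our upper bounds use estimators with this property for all $i$, and our lower bounds hold for all estimators. Either convention may therefore be adopted.

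(iii) For an open set $O$, $\lambda(O)$ is the infimum of $\int|\nabla u|^2/\int u^2$ over nonzero $u\in H_0^1(O)$. It decreases as $O$ grows, and it satisfies $\lambda(cO)=c^{-2}\lambda(O)$ and $\lambda(O\times O')=\lambda(O)+\lambda(O')$. We have $\lambda(R^k)=0$, by convention also for $k=0$. The unit disc has eigenvalue $\nu_0^2<6$.

(iv) A random vector $Y$ with density $q$ has Fisher information $I(Y)=\int|\nabla q|^2/q$. For compact $K\subset R^d$ and $t>0$, let

$$\Lambda_t(K)=\inf\{I(W+\sqrt t Z): W\text{ a random vector with values in }K\}.$$

## 2. Poisson versus Gaussian estimators

Let $Y$ be normal in $R^d$ with mean $\omega$ and covariance $\frac12\mathrm{Id}$. Let $\rho_G(K)$ be the minimax risk for the loss $|\hat\omega-\omega|^2$ over a compact set $K$. By the identity of Brown (1971), the Bayes risk at noise variance $t$ for the prior law of $W$ is $dt-t^2I(W+\sqrt tZ)$. The minimax theorem then gives, as in Bickel (1981),

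$$\rho_G(K)=p-\tfrac14\Lambda_{1/2}(K).\tag{4}$$

**PROPOSITION 1.** $\rho(T)\le\rho_G(\overline\Omega)$.

PROOF. Take any estimator $\hat\omega$. Its maximum risk over $\overline\Omega$ does not increase if we project it onto a centered ball containing $\overline\Omega$ and then average $\Gamma^{-1}\hat\omega(\Gamma y)$ over $\Gamma\in O(2)^p$. So assume that $\hat\omega$ is bounded and equivariant. Reflection in the line through $y_i$ shows that

$$\hat\omega_i(Y)=g_i(S)Y_i,\qquad S=\tau(Y),$$

where $S_i^{1/2}g_i(S)$ is bounded.

Let $\tau=\tau(\omega)\in(0,\infty)^p$. By the Poisson mixture representation of the noncentral chi-squared law, $S$ can be generated from the counts $X$: given $X=x$, the $S_i$ are independent Gamma$(x_i+1)$ variables. Define

$$\bar g_i(x)=E[g_i(S)\mid X=x],\qquad \delta_i(x)=x_i\bar g_i(x).$$

The function $\bar g_i$ is bounded and does not depend on $\tau$. Apply the operator $\omega_i\cdot\nabla_i=2\tau_i\,\partial/\partial\tau_i$ to the identity $E_\omega g_i(S)=E_\tau\bar g_i(X)$. This gives

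$$E[g_i(S)\,\omega_i\cdot Y_i]=E[X_i\bar g_i(X)]=E\delta_i(X).$$

Let $x^+$ be $x$ with $x_i$ increased by one. The form of the gamma density and Jensen's inequality give

$$E[S_ig_i(S)^2\mid X=x]=(x_i+1)E[g_i(S)^2\mid X=x^+]\ge(x_i+1)\bar g_i(x^+)^2.$$

The Poisson expectation of the right side is $E\delta_i(X)^2/\tau_i$. Hence

$$E|\hat\omega_i-\omega_i|^2\ge E\delta_i^2/\tau_i-2E\delta_i+\tau_i=E(\delta_i-\tau_i)^2/\tau_i .$$

Summing over $i$ completes the proof. □

## 3. An upper bound

Our main result is the following converse to (1).

**THEOREM 2.** *Let $p\ge1$, let $T\subset R_+^p$ be nonempty, bounded and relatively open, and let $\Omega=\tau^{-1}(T)$.*

(a) *If $T$ or $\Omega$ is convex, then $\rho(T)\le p-\lambda(\Omega_{91})$.*

(b) *For every such $T$, convex or not, $\rho(T)\le p-\lambda(\Omega_{55\sqrt{\log 4p}})$.*

(c) *For every such $T$ and every $r\ge1$, $\rho(T)\le p-\lambda(\Omega_{2r+7})+5000\,p\,e^{-r^2/4}$.*

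Part (c) gives a bound on the risk per cell that needs neither convexity nor a radius growing with $p$.

By Proposition 1 and (4), we must bound $\Lambda_{1/2}(\overline\Omega)$ below by four times an eigenvalue. The square root of the density of $W+\sqrt tZ$ is the obvious test function. It cannot simply be cut off outside $\Omega_r$, because for large $p$ the noise leaves $rP$ with probability near one. Instead we move only the coordinates that stray, and estimate the effect on Fisher information.

*Heat flow.* Call a random vector $U$ *regular* if it is the sum of a bounded vector and an independent $N(0,s\,\mathrm{Id})$ vector, $s\ge0$. For $t>0$ let $q_t$ be the density of $U+\sqrt tZ$, and put

$$h_U(t)=-\int q_t\log q_t,\qquad I_U(t)=I(U+\sqrt tZ),\qquad D_U(t)=\sum_{j,k}\int(\partial_j\partial_k\log q_t)^2q_t .$$

The density $q_t$ has Gaussian tails, while $\log q_t$ and its derivatives grow at most polynomially, locally uniformly in $t$. This justifies the integrations by parts below. We use the classical identities

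$$h_U'=\tfrac12I_U,\qquad I_U'=-D_U\tag{5}$$

[Stam (1959), McKean (1966); see Villani (2000) for $R^d$]. Direct differentiation gives

$$\nabla^2\log q_t(y)=t^{-2}\operatorname{Cov}(U\mid U+\sqrt tZ=y)-t^{-1}\mathrm{Id}\ \ge\ -t^{-1}\mathrm{Id}.\tag{6}$$

We also need two inequalities of a known type [McKean (1966), Lions and Villani (1995)]:

$$\sum_j\int(\partial_j\log q_t)^4q_t\le9D_U(t),\qquad \sum_j\int\Big(\frac{\partial_j^2q_t}{q_t}\Big)^2q_t\le4D_U(t).\tag{7}$$

To verify them, write $\alpha=\partial_j\log q_t$ and $\beta=\partial_j^2\log q_t$, and take expectations under $q_t$. Integration by parts gives $E\alpha^4=-3E\alpha^2\beta$, so $E\alpha^4\le9E\beta^2$ by Cauchy–Schwarz. Also $\partial_j^2q_t/q_t=\beta+\alpha^2$, and $E(\beta+\alpha^2)^2=E\beta^2+\frac13E\alpha^4\le4E\beta^2$.

*A coupling inequality.* For $U,V$ on one probability space define

$$c(U,V)=1200A+160B,\qquad A=\sum_jE|(V-U)_{(j)}|^{4/3},\quad B=E|V-U|^2 .$$

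**LEMMA 3.** *If $U$ and $V$ are regular, then $I_V(1/4)\le I_U(1/12)+c(U,V)$.*

PROOF. Let $q_t$ be the density of $U+\sqrt tZ$, with $Z$ independent of $(U,V)$. Since relative entropy is nonnegative, $h_V(t)\le-E\log q_t(V+\sqrt tZ)$. Expanding about $U+\sqrt tZ$ and using (6), we get

$$h_V(t)\le h_U(t)-E[\nabla\log q_t(U+\sqrt tZ)\cdot(V-U)]+B/(2t).$$

Hölder's inequality and (7) now give

$$h_V(t)-h_U(t)\le\sqrt3\,A^{3/4}D_U(t)^{1/4}+B/(2t).\tag{8}$$

The same holds with $U$ and $V$ exchanged.

For $t\in[1/12,1/4]$ let $x=x(t)$ be the distance from $t$ to the nearer endpoint. Set $\chi=72x^2$ on the left half of the interval and $\chi=1-72x^2$ on the right half. Then $\chi$ is $C^1$, rises from 0 to 1, and has zero derivative at both ends. Differentiate $\chi I_V+(1-\chi)I_U$, use (5), and integrate the term containing $\chi'$ by parts:

$$I_V(1/4)-I_U(1/12)=\int_{1/12}^{1/4}\{2\chi''(h_U-h_V)-\chi D_V-(1-\chi)D_U\}\,dt .$$

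Here $\chi''=144$ on the left half and $\chi''=-144$ on the right half. By (8), the integrand is at most

$$288\sqrt3\,A^{3/4}D^{1/4}-72x^2D+144B/t,$$

where $D=D_V(t)$ on the left half and $D=D_U(t)$ on the right half. The maximum over $D\ge0$ of the first two terms together is $216\cdot9^{1/3}x^{-2/3}A$. The integral is therefore at most

$$1296\,(3/4)^{1/3}A+144(\log3)B\le1200A+160B.\qquad\square$$

*Reducing the noise.* Let $\mathscr C$ be the class of compact sets in $R^d$ that are either convex or of the form $\tau^{-1}(F)$ with $F\subset R_+^p$ compact and convex. This class is closed under dilation and under $K\mapsto K_r$. For sets of the second type, note that $(\tau^{-1}F)_r$ is the transform of

$$\{\tau\in R_+^p:\text{ for some }\sigma\in F,\ (\sqrt{\tau_i}-\sqrt{\sigma_i})^2\le r^2\text{ for all }i\},$$

and that $(\sqrt x-\sqrt y)^2$ is jointly convex.

**PROPOSITION 4.** *Let $K\subset R^d$ be nonempty and compact, and let $a=\sqrt{\log4p}$.*

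(a) *If $K\in\mathscr C$, then $\Lambda_{1/4}(K_{64})\le\Lambda_1(K)$.*

(b) *In general, $\Lambda_{1/4}(K_{27\sqrt2\,a})\le\Lambda_1(K)$.*

(c) *In general, for $r\ge1$, $\Lambda_{1/4}(K_{\sqrt2\,r})\le\Lambda_1(K)+8000\,p\,e^{-r^2/4}$.*

PROOF. Fix $W$ with values in $K$, and now let $q_s$ be the density of $W+\sqrt sZ$. By (5) and the mean value theorem, there is a $t\in[1,13/12]$ with

$$D:=D_W(t)=12\{I_W(1)-I_W(13/12)\}.$$

For (a) and (b) it suffices to construct $U$, distributed as $W+\sqrt sZ$ for some $s\ge1$, and $V$, with values in the enlarged set, such that

$$c(U,V)\le D/12.\tag{9}$$

Indeed, $I_W$ is decreasing, so Lemma 3 then gives $I_V(1/4)\le I_W(13/12)+D/12=I_W(1)$.

(a) Let $U=W+\sqrt tZ'$ and $M_i^2=E[\,|W_i-U_i|^2\mid U]$. Differentiating the normal density twice gives

$$M_i^2=2t+t^2\xi_i,$$

where $\xi_i$ is the sum of $(\partial_j^2q_t/q_t)(U)$ over the two coordinates of the $i$th plane. By (7), $\sum_iE\xi_i^2\le8D$.

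There is a function $\hat W$ of $U$ with $\hat W\in K$ and $|\hat W_i-U_i|\le M_i$ for all $i$. If $K$ is convex, take $\hat W=E[W\mid U]$. If $K=\tau^{-1}(F)$, take

$$\hat W_i=E[\,|W_i|^2\mid U]^{1/2}\,U_i/|U_i| .$$

In this case $\tau(\hat W)=E[\tau(W)\mid U]\in F$, and the distance bound is the triangle inequality in conditional $L^2$.

Let $V_i$ be the point nearest to $U_i$ in the closed disc of radius 64 about $\hat W_i$. Then $V\in K_{64}$ and $|V_i-U_i|\le(M_i-64)_+$. For $M>r>0$ we have $M-r\le4M^3/(27r^2)$ and $M-r\le M^2/(4r)$. So the $i$th plane contributes to $c(U,V)$ at most

$$\{1200\cdot2^{1/3}(4/27)^{4/3}64^{-8/3}+10\cdot64^{-2}\}\,E[M_i^4;M_i>64]\le\tfrac1{200}E[M_i^4;M_i>64].$$

When $M_i>64$ we have $t^2\xi_i\ge0.99M_i^2$, and hence $M_i^4\le2\xi_i^2$. Thus $c(U,V)\le16D/200$, which implies (9).

(b) The construction is given in the Appendix.

(c) Let $U=W+Z'$. Obtain $V$ from $U$ by replacing each coordinate of $Z'$ that exceeds $r$ in absolute value by zero. Then $V\in K_{\sqrt2r}$. For a standard normal scalar $z$,

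$$c(U,V)\le1360\,d\,E[z^2;|z|>r]\le1360\,d\,e^{-r^2/4}E[z^2e^{z^2/4}]\le8000\,p\,e^{-r^2/4},$$

since the last expectation equals $2^{3/2}$. Now apply Lemma 3 and $I_U(1/12)\le I_W(1)$. □

PROOF OF THEOREM 2. We first show that if $L$ is a compact subset of an open set $O$, then

$$4\lambda(O)\le\liminf_{t\to0}\Lambda_t(L).\tag{10}$$

Choose $\zeta\in C_0^\infty(O)$ equal to 1 on an $\varepsilon$-neighborhood of $L$, and put $\eta_t=\Pr(\sqrt t|Z|\ge\varepsilon)$. If $W\in L$ and $q$ is the density of $W+\sqrt tZ$, then

$$\|\zeta\sqrt q\|_2^2\ge1-\eta_t,\qquad\|\nabla(\zeta\sqrt q)\|_2\le\tfrac12I_W(t)^{1/2}+\|\nabla\zeta\|_\infty\eta_t^{1/2}.$$

Since $\eta_t\to0$, (10) follows.

Let $t_k=4^{-k}/2$ for $k\ge0$, so that $\sum_k\sqrt{t_k}=\sqrt2$. Fisher information scales according to $\Lambda_{st}(K)=t^{-1}\Lambda_s(t^{-1/2}K)$. Proposition 4(a) therefore gives

$$\Lambda_{t_{k+1}}(K_{64\sqrt{t_k}})\le\Lambda_{t_k}(K),\qquad K\in\mathscr C .$$

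In case (a) we have $\overline\Omega\in\mathscr C$, and we may iterate from $K=\overline\Omega$. All the sets produced lie in $L=(\overline\Omega)_{64\sqrt2}\subset\Omega_{91}$, so $\Lambda_{t_k}(L)\le\Lambda_{1/2}(\overline\Omega)$ for every $k$. By (10), $4\lambda(\Omega_{91})\le\Lambda_{1/2}(\overline\Omega)$. Proposition 1 and (4) give (a).

For (b), the same iteration with Proposition 4(b) has total radius $54a<55a$.

For (c), use Proposition 4(c) with $r+3k$ in place of $r$ at stage $k$. The total radius is $\sum_k(r+3k)2^{-k}=2r+6$. After division by 4, the errors sum to

$$4000\,p\sum_k4^ke^{-(r+3k)^2/4}\le4000\,p\,e^{-r^2/4}\sum_k(4e^{-15/4})^k\le5000\,p\,e^{-r^2/4}.\qquad\square$$

## 4. The remainder for convex transforms

Suppose now that $\Omega$ is convex. This holds whenever $T$ is convex and rectangularly convex at 0 in the sense of JM, meaning that $\tau\in T$ implies $[0,\tau]\subset T$. It also holds for the bodies $\{\sum_i(b_i\tau_i)^q<1\}$ with $b_i>0$ and $q\ge1/2$.

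Let $u_\Omega$ be the positive principal eigenfunction with $\int u_\Omega^2=1$. It is unique and hence invariant. Put

$$\lambda_i=\int_\Omega|\nabla_iu_\Omega|^2>0,\qquad\text{so that}\qquad\sum_i\lambda_i=\lambda(\Omega).$$

**THEOREM 5.** *There is an absolute constant $C$ such that, for every $p$ and every $T$ with convex transform $\Omega$,*

$$\sum_i\frac{\lambda_i^2}{1+\lambda_i}\le\rho(T)-p+\lambda(\Omega)\le C\sum_i\min(\lambda_i,\lambda_i^{3/2}).\tag{11}$$

*Lower bound.* The left inequality is the case $u=u_\Omega$ of the next lemma. The lemma applies the information inequality behind (1) to each cell separately. It does not need convexity and is proved in the Appendix.

**LEMMA 6.** *Let $u\in H^1(R^d)$ be invariant, vanish almost everywhere off $\overline\Omega$, and satisfy $\|u\|_2=1$. Then $\rho(T)\ge\sum_i(1+\|\nabla_iu\|_2^2)^{-1}$.*

*Shrinking one plane.* For the right inequality we must bound $\lambda(\Omega)-\lambda(\Omega_{91})$. Convexity and invariance imply that

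$$\omega\in\Omega,\quad|y_i|\le|\omega_i|\text{ for all }i\quad\Longrightarrow\quad y\in\Omega.\tag{12}$$

**LEMMA 7.** *Let $\Omega$ be convex and $a_i=1/(12\sqrt{\lambda_i})$. There is a nonempty convex open set $B_i$ with $B_i+a_iP_i\subset\Omega$ and $\lambda(B_i)\le\lambda(\Omega)+7a_i^{-2}$.*

PROOF. Write $u=u_\Omega$. The marginal density of $u^2$ in a real coordinate $j$ of the $i$th plane is at most $\|u\|_2\|\partial_ju\|_2\le\sqrt{\lambda_i}$. So $u^2$ gives mass at most $6a_i\sqrt{\lambda_i}=1/2$ to $\{|\omega_i|<3a_i\}$.

Let $\zeta$ be 0 for $|\omega_i|\le2a_i$, be 1 for $|\omega_i|\ge3a_i$, and be linear in $|\omega_i|$ in between. Testing the eigenvalue equation against $\zeta^2u$ gives

$$\int|\nabla(\zeta u)|^2=\lambda(\Omega)\int\zeta^2u^2+\int|\nabla\zeta|^2u^2\le\{\lambda(\Omega)+a_i^{-2}\}\int\zeta^2u^2 .$$

Let $\Sigma\subset R^{d-2}$ be the section of $\Omega$ at any fixed $\omega_i$ of length $2a_i$. By (12), $\zeta u$ is a nonzero element of $H_0^1(R^2\times\Sigma)$. Hence $\lambda(\Sigma)\le\lambda(\Omega)+a_i^{-2}$.

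Take $B_i=\{|\omega_i|<a_i\}\times\Sigma$. Its eigenvalue is $\nu_0^2a_i^{-2}+\lambda(\Sigma)$, and (12) gives $B_i+a_iP_i\subset\Omega$. □

PROOF OF THEOREM 5. Only the right inequality remains. We use the theorem of Brascamp and Lieb (1976) that

$$\lambda\Big(\sum_k\theta_kO_k\Big)\le\sum_k\theta_k\lambda(O_k)$$

for nonempty bounded convex open sets $O_k$ and positive weights $\theta_k$ summing to 1.

Given $r_i>0$, let $\Omega^+=\Omega+\sum_ir_iP_i$. Choose $\theta_0=(1+\sum_ir_i/a_i)^{-1}$ and $\theta_i=\theta_0r_i/a_i$. Then

$$\theta_0\Omega^++\sum_i\theta_iB_i=\theta_0\Omega+\sum_i\theta_i(B_i+a_iP_i)\subset\Omega .$$

So $\lambda(\Omega)\le\theta_0\lambda(\Omega^+)+\sum_i\theta_i\{\lambda(\Omega)+7a_i^{-2}\}$, which rearranges to

$$\lambda(\Omega)-\lambda(\Omega^+)\le7\sum_ir_ia_i^{-3}.\tag{13}$$

Let $\mathcal L=\{i:\lambda_i>1\}$. Take $r_i=a_i$ for $i\in\mathcal L$ and $r_i=91$ otherwise. Let $\Omega'$ be the projection of $\Omega$ on the planes not in $\mathcal L$. By (12), it is also the section of $\Omega$ at $\omega_i=0$, $i\in\mathcal L$. Enlarging $\Omega'$ within its own space, we have

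$$\Omega^+\supset\Omega'_{91}\times\prod_{i\in\mathcal L}\{|\omega_i|<a_i\},\qquad\Omega_{91}\subset\Omega'_{91}\times R^{2|\mathcal L|}.$$

Hence $\lambda(\Omega^+)\le\lambda(\Omega_{91})+6\sum_{\mathcal L}a_i^{-2}$. Together with (13), this gives

$$\lambda(\Omega)-\lambda(\Omega_{91})\le7\cdot91\cdot12^3\sum_{i\notin\mathcal L}\lambda_i^{3/2}+13\cdot12^2\sum_{i\in\mathcal L}\lambda_i .$$

Theorem 2(a) completes the proof. □

## 5. Asymptotics and examples

*Asymptotics.* In the first result, the dimension, shape and size of the constraint may all vary.

**COROLLARY 8.** *Let $T_n\subset R_+^{p_n}$ have convex transforms $\Omega^{(n)}$, with contributions $\lambda_{n,i}$. Then $\{p_n-\rho(T_n)\}/\lambda(\Omega^{(n)})\to1$ if and only if, for every $\varepsilon>0$,*

$$\frac1{\lambda(\Omega^{(n)})}\sum_i\lambda_{n,i}\,1\{\lambda_{n,i}>\varepsilon\}\to0 .$$

*If each $T_n$ is also symmetric under permutations of the cells, the condition is $\lambda(\Omega^{(n)})/p_n\to0$.*

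PROOF. Let $\ell_n(\varepsilon)$ be the displayed ratio. By (11),

$$\frac{\varepsilon}{1+\varepsilon}\,\ell_n(\varepsilon)\le1-\frac{p_n-\rho(T_n)}{\lambda(\Omega^{(n)})}\le C\{\sqrt\varepsilon+\ell_n(\varepsilon)\}.$$

This proves the equivalence. Under permutation symmetry all the $\lambda_{n,i}$ are equal. □

For a fixed set, convexity is not needed. Put $\lambda^*(\Omega)=\lim_{r\downarrow0}\lambda(\Omega_r)\le\lambda(\Omega)$.

**COROLLARY 9.** *For every nonempty, bounded, relatively open $T$,*

$$\rho(mT)=p-\lambda^*(\Omega)/m+o(m^{-1}).$$

*Thus* (2) *holds if and only if $\lambda^*(\Omega)=\lambda(\Omega)$. If $\Omega$ has Lipschitz boundary, then* (2) *holds with error $O(m^{-3/2})$.*

PROOF. The transform of $mT$ is $\sqrt m\,\Omega$, so Theorem 2(b) gives

$$m\{p-\rho(mT)\}\ge\lambda(\Omega_{r_m}),\qquad r_m=55\sqrt{(\log4p)/m}.\tag{14}$$

For the other direction, average a nonnegative principal eigenfunction of $\Omega_r$ over $O(2)^p$ and normalize it to obtain $u_r$. By Rellich's theorem, along some sequence $r\downarrow0$ the $u_r$ converge in $L^2$ and weakly in $H^1$. The limit $u$ satisfies the hypotheses of Lemma 6, and $\|\nabla u\|_2^2\le\lambda^*(\Omega)$. After rescaling, Lemma 6 gives $m\{p-\rho(mT)\}\le\lambda^*(\Omega)$ for all $m>0$. The expansion follows. The case $m=1$ also gives the right side of (3) without connectedness.

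For Lipschitz $\Omega$ we have $\lambda(\Omega)-\lambda(\Omega_r)=O(r)$, as shown in the Appendix. Then (14) gives the rate. □

*Examples.*

EXAMPLE A. Sets containing a cube. Suppose that $\Omega$ is convex and $T\supset[0,1)^p$. Then $P\subset\overline\Omega$, so $(\sqrt m\,\Omega)_{91}\subset(\sqrt m+91)\Omega$. For all $p$ and all $m>0$,

$$p-\frac{\lambda(\Omega)}m\le\rho(mT)\le p-\frac{\lambda(\Omega)}{(\sqrt m+91)^2}.$$

The relative error of the second order term is at most $182/\sqrt m$, however large $p$ is. This covers the bodies $\{p^{-1}\sum_i\tau_i^q<m^q\}$ for all $q\ge1/2$.

EXAMPLE B. Solid simplex. Let $T=\{\sum_i\tau_i<pm\}$, with $m$ fixed and $p\to\infty$. The transform is a ball, and $\lambda_i=\nu_{p-1}^2/(p^2m)\to1/m$. So the left side of (11) is asymptotic to $p/\{m(m+1)\}$. The estimator $mX/(1+m)$ has risk at most $pm/(1+m)$ on $T$, whence

$$\rho(T)-p+\lambda(\Omega)\le\frac{p}{m(m+1)}+o(p).$$

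The left side of (11) is therefore asymptotically attained, constant included.

EXAMPLE C. Hyperrectangle. For $T=\prod_i[0,b_i)$ we have $\lambda_i=\nu_0^2/b_i$, and $\rho(T)=\sum_i\rho([0,b_i))$ (JM, Section 3). We show in the Appendix that, for an absolute $c>0$ and all $m>0$,

$$\rho([0,m))-1+\nu_0^2/m\ge c\min(m^{-1},m^{-3/2}).\tag{15}$$

So the right side of (11) has the correct order for all such hyperrectangles, whatever their dimension and side lengths. In particular, the rates in Corollary 9 and Example A cannot be improved.

## 6. Discussion

The link between second order minimax risk and Dirichlet eigenvalues was found for Gaussian data by Levit (1980), Berkhin and Levit (1980) and Bickel (1981). The polydisc transform, and the idea of comparing $p$ Poisson means with $2p$ normal means, are due to Johnstone and MacGibbon (1992, 1993). Proposition 1 is a finite sample form of that comparison.

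Levit (1987, 2010) studied nonasymptotic bounds in the Gaussian problem. On the basis of the first of these papers, JM anticipated an error of order $m^{-3/2}$ for an interval. Theorem 5 and Example C establish this order. Young (2026) sharpens the information inequality that underlies lower bounds such as (1). Barletta and Dytso (2026) bound the Fisher information of Gaussian mixtures from below, as we do, but in terms of entropies and support size of the mixing law. We know of no earlier upper bound of the form (3) with a radius independent of the dimension.

The argument for (8), which compares entropies along a coupling, follows Polyanskiy and Wu (2016). Lemma 3 adds the use of (7), so that the error in the comparison is absorbed by the decay of Fisher information under the heat flow. This absorption is why (3) has no error term.

REMARK 1. The constants have not been optimized, and they are too large for numerical work with small counts. The best radius in Theorem 2(a) is at least $\nu_0\approx2.40$: take $T=[0,\varepsilon)^p$, use $\rho(T)\ge0$, and let $\varepsilon\to0$.

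REMARK 2. We do not know whether the factor $\sqrt{\log4p}$ in Theorem 2(b) is needed. In the proof of Theorem 2(a), convexity serves only to produce the point $\hat W$.

REMARK 3. The iteration in Section 3 does not require invariance when $K$ is convex. It shows that $\rho_G(\overline O)\le p-\lambda(O_{91})$ for every nonempty bounded convex open $O\subset R^{2p}$. Parts (b) and (c) likewise hold for $\rho_G$ on all nonempty bounded open sets.

REMARK 4. The bounds of Theorem 2 are met by the Poisson estimator that Proposition 1 derives from a Gaussian minimax rule. The argument does not give this estimator in closed form.

## APPENDIX

PROOF OF PROPOSITION 4(b). Keep $W$, $t$, $D$ and $q_s$ as in Section 3. Note that $a>1$ and $e^{a^2}=2d\ge4$. Put

$$U_0=W+\sqrt tZ',\qquad U=U_0+Z'',\qquad s=t+1\le3 .$$

Let $\gamma$ be the distance from $U$ to $K$ in the norm $\max_j|y_{(j)}|$. Set $V=U$ if $\gamma\le27a$. Otherwise let $V$ be a measurably chosen nearest point of $K$ in that norm. Then $V\in K_{27\sqrt2a}$ and

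$$c(U,V)\le1360\,d\,E[\gamma^2;\gamma>27a].\tag{16}$$

Define $N_j=E[\cosh\{a(U-W)_{(j)}\}\mid U]-e^{a^2s/2}$, and put $b=as$. Completing the square in the normal density gives

$$N_j=e^{a^2s/2}\,\frac{q_s(U+be_j)+q_s(U-be_j)-2q_s(U)}{2q_s(U)}=\frac{e^{a^2s/2}}2\int_{-b}^b(b-|x|)\frac{\partial_j^2q_s(U+xe_j)}{q_s(U)}\,dx .$$

Since $q_s$ is $q_t$ convolved with the standard normal density,

$$\frac{\partial_j^2q_s(U+xe_j)}{q_s(U)}=E\Big[\frac{\partial_j^2q_t}{q_t}(U_0)\,\exp\{-xZ''_{(j)}-x^2/2\}\ \Big|\ U\Big].$$

The two factors inside the expectation are independent, and the second has $L^2$ norm $e^{x^2/2}$. Writing $n_j$ for the $L^2$ norm of the first, we obtain

$$\|N_j\|_2\le\tfrac12b^2e^{(a^2s+b^2)/2}n_j\le\tfrac92a^2e^{6a^2}n_j\le e^{8a^2}n_j .$$

By (7), $\sum_jn_j^2\le4D$, and so

$$E\Big(\sum_jN_j\Big)^2\le4d\,e^{16a^2}D.\tag{17}$$

Because $W\in K$, some coordinate of $U-W$ has absolute value at least $\gamma$. Hence

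$$\cosh(a\gamma)\le d\,e^{3a^2/2}+\sum_jN_j .$$

On $\{\gamma>27a\}$ the first term on the right is at most half the left side, so $\sum_jN_j\ge e^{a\gamma}/4$. As $e^{a\gamma}\ge\gamma^2$, on this event $(\sum_jN_j)^2\ge e^{27a^2}\gamma^2/16$. Combining this with (16) and (17),

$$c(U,V)\le1360\cdot64\,d^2e^{-11a^2}D=21760\,e^{-9a^2}D\le21760\cdot4^{-9}D\le D/12 .$$

This is (9). □

PROOF OF LEMMA 6. The argument is that of van Trees (1968) and Borovkov and Sakhanienko (1980). The asserted bound is continuous in the $H^1$ norm, and points have zero capacity in the plane. So we may truncate $u$, multiply it by logarithmic cutoffs in each $|\omega_i|$, and renormalize. Thus assume that $u$ vanishes near every set $\{\omega_i=0\}$.

Then $u=\pi^{-p/2}v\circ\tau$, where $v\in H^1(R^p)$ has compact support in $\overline T\cap(0,\infty)^p$. With $v_i=\partial v/\partial\tau_i$, polar coordinates give

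$$\int v^2=1,\qquad4\int\tau_iv_i^2=\|\nabla_iu\|_2^2 .$$

Since $T$ is bounded, we need only consider bounded $\delta$. Its risk is continuous on $(0,\infty)^p$, so its maximum risk is at least $\sum_ir_i$, where $r_i=\int v^2\,\tau_i^{-1}E_\tau(\delta_i-\tau_i)^2\,d\tau$.

Let $\pi_x(\tau)=\Pr_\tau(X=x)$. Integration by parts gives

$$1=\sum_x\int(\delta_i(x)-\tau_i)\frac{\partial(v^2\pi_x)}{\partial\tau_i}\,d\tau=\sum_x\int(\delta_i(x)-\tau_i)\,v\,\Big\{2v_i+v\,\frac{x_i-\tau_i}{\tau_i}\Big\}\pi_x\,d\tau .$$

By Cauchy–Schwarz, $1\le r_i\,(4\int\tau_iv_i^2+1)$. Summing the resulting bounds on $r_i$ proves the lemma. □

*Lipschitz boundaries in Corollary 9.* There is a smooth compactly supported vector field $N$ whose inner product with the outer normal is bounded below by a positive constant almost everywhere on $\partial\Omega$ [Grisvard (1985), Lemma 1.5.1.9].

Cover $\partial\Omega$ by finitely many small balls. In each, after a rotation, $\Omega=\{G<0\}$ with $G(y)=y_{(d)}-\varphi(y_{(1)},\dots,y_{(d-1)})$ and $\varphi$ Lipschitz. By continuity of $N$, the balls can be chosen so that $N(y)\cdot\nabla G(y')\ge c>0$ for all $y$ and almost all $y'$ in each of them. On $\Omega_r$ we have $G\le C_1r$.

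Therefore, for a large fixed $C_2$ and all small $r$, the map $y\mapsto y-C_2rN(y)$ sends $\Omega_r$ into $\Omega$. It is a diffeomorphism with Jacobian matrix $\mathrm{Id}+O(r)$. Transporting test functions gives $\lambda(\Omega)\le(1+O(r))\lambda(\Omega_r)$. □

PROOF OF (15). On any bounded range of $m$, the left side of (11) suffices. So let $m\to\infty$.

Use the prior density $f(\tau)=m^{-1}f_1(\tau/m)$, where $f_1(s)$ is proportional to $J_0^2(\nu_0\sqrt s)$ on $[0,1]$. The function $f_1$ is smooth, is positive on $[0,1)$, and has a double zero at 1. Put $\psi=\tau f'/f$, so that $\int\psi^2f/\tau=\nu_0^2/m$.

An estimator with finite maximum risk has $\delta(0)=0$ and may be taken to be bounded. With $g(x)=\delta(x)-x$,

$$R(\delta,\tau)=1+2\frac d{d\tau}E_\tau g(X)+\frac{E_\tau g(X)^2}\tau .$$

Integrate against $f$ by parts. The boundary terms vanish because $g(0)=f(m)=0$, leaving

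$$\int R(\delta,\tau)f\,d\tau=1-\frac{\nu_0^2}m+\int E_\tau\{g(X)-\psi(\tau)\}^2\,\frac{f(\tau)}\tau\,d\tau.\tag{18}$$

Let $\tau_z=m-z\sqrt m$. Uniformly for $z\in[1,4]$ we have $f(\tau_z)\ge c_1m^{-2}$ and $\psi(\tau_z)\sim-2\sqrt m/z$. So for $z\in[1,2]$ and large $m$,

$$|\psi(\tau_z)-\psi(\tau_{z+2})|\ge\sqrt m/3 .$$

The Hellinger affinity of the two Poisson laws is $\exp\{-(\sqrt{\tau_z}-\sqrt{\tau_{z+2}})^2/2\}$, which tends to $e^{-1/2}$. Hence $\sum_x\min\{\pi_x(\tau_z),\pi_x(\tau_{z+2})\}\ge c_2$. Whatever $g$ is, the expectations in (18) at $\tau_z$ and $\tau_{z+2}$ therefore sum to at least $c_2m/18$.

Integrating over $z\in[1,2]$ bounds the last term of (18) below by

$$\sqrt m\cdot c_1m^{-3}\cdot c_2m/18=c_3m^{-3/2}.\qquad\square$$
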